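\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{tikz}
\DeclareMathOperator{\PM}{PM}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On 1-skeleton of the matroid intersection polytope and monotone reductions \\ of non-bipartite matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On 1-skeleton of the matroid intersection polytope}
\institute{}
\maketitle

\begin{abstract}
The clique number of the 1-skeleton is known to be polynomial for the polytopes of several polynomially solvable problems. We prove two general bounds of this kind. First, the intersection of any two submodular base polyhedra on $m$ elements, and in particular the polytope of common bases of any two matroids, has clique number at most $8m^4$. Second, suppose that linear optimization over a 0/1 polytope is performed by a monotone dynamic program with integer coefficients that may call other optimization problems as subroutines. Then the clique number minus one is at most the sum of the same quantities over all calls.

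We use these bounds to separate non-bipartite matching from matroid intersection. Every such program that computes the maximum weight of a perfect matching in $K_n$, and whose subroutines are matroid intersection or submodular flow problems, has total size $2^{\Omega(\sqrt n)}$. The matroids and submodular functions are arbitrary, but they are fixed before the weights are given.
\end{abstract}

\section{Introduction}

The vertices and the one-dimensional faces of a polytope $P$ form a graph, called its 1-\textit{skeleton}. A \textit{clique} of $P$ is a set of vertices that are pairwise adjacent in this graph, and the \textit{clique number} $\omega(P)$ is the largest size of a clique.

Bondarenko proposed the clique number as a measure of the complexity of linear optimization over $P$ and proved that it bounds from below the running time of direct-type algorithms \cite{Bondarenko1983,Bondarenko2008}. It is superpolynomial for the traveling salesperson polytope and for the polytopes of many other NP-hard problems. It is polynomial for spanning trees, shortest paths and minimum cuts \cite{Bondarenko2008,Bondarenko2013}. For pyramidal tours \cite{Bondarenko2018} and, by a theorem of Nikolaev \cite{Nikolaev2022}, for pyramidal tours with step-backs, it is $\Theta(n^2)$, which is also the running time of dynamic programming on these tours.

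This correspondence has exceptions, such as optimization over cyclic polytopes (see \cite{Maksimenko2014}). So it is natural to ask which methods of combinatorial optimization force the clique number to be small. We show that two of the main methods do, and so does any combination of them.

\textit{Matroid intersection.} The polytope of common bases of any two matroids on $m$ elements has clique number at most $8m^4$. The same bound holds for the intersection of any two submodular base polyhedra, which covers submodular flows (Theorem~\ref{Theorem:intersection}).

\textit{Dynamic programming.} Consider a fixed sequence of calls to optimization problems with nonnegative integer solutions, in which the optimal values of earlier calls may serve as weights in later ones. If it solves linear optimization over a 0/1 polytope $Q$, and $P_g$ are the polytopes of the calls, then
\[
\omega(Q)-1 \leq \sum_g \bigl(\omega(P_g)-1\bigr)
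\]
(Theorem~\ref{Theorem:program}; the model is defined in Section~\ref{Section:programs}).

Together these bounds allow the clique number to separate one polynomially solvable problem from another. Bipartite matching is a matroid intersection problem. We prove that, in the model above, weighted perfect matching in $K_n$ requires calls to matroid intersection or submodular flow of total size $2^{\Omega(\sqrt n)}$ (Theorem~\ref{Theorem:matching}). In particular, the perfect matching polytope is not the image of a matroid intersection polytope with polynomially many elements under an affine map with integer coefficients. These statements need no complexity assumption and no restriction on the matroids.

\section{Matroid intersection polytope}

Let $E=\{1,\dots,m\}$. We identify subsets of $E$ with their characteristic vectors and write $x(S)=\sum_{e\in S}x_e$. A function $\rho\colon 2^E\to\mathbb{R}\cup\{+\infty\}$ with $\rho(\emptyset)=0$ and $\rho(E)<+\infty$ is \textit{submodular} if
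\[
\rho(S)+\rho(S')\geq\rho(S\cup S')+\rho(S\cap S') \quad\text{for all } S,S'\subseteq E.
\]
Its \textit{base polyhedron} is
\[
B(\rho)=\{x\in\mathbb{R}^E \mid x(E)=\rho(E),\ x(S)\leq\rho(S) \text{ for all } S\subseteq E\}.
\]
Edmonds \cite{Edmonds1970} proved that if $\rho_1,\rho_2$ are the rank functions of two matroids, then $B(\rho_1)\cap B(\rho_2)$ is the convex hull of their common bases. This is the \textit{matroid intersection polytope}.

\begin{definition}
An \emph{intersection polytope of order $m$} is a polytope that is affinely isomorphic to a nonempty bounded face (not necessarily proper) of $B(\rho_1)\cap B(\rho_2)$, where $\rho_1,\rho_2$ are submodular functions on $m$ elements.
\end{definition}

A point has order 1 and a segment has order 2. The polytope of common independent sets of two matroids on $m$ elements has order $m+1$: add a new element, and extend each rank function by the value $m$ on all sets that contain it.

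Submodular flows \cite{Edmonds1977,Frank1988} are also included. Take a digraph with $m$ arcs and no isolated vertices, finite bounds $l\leq u$ on the arcs, and a submodular function $b$ on the vertex sets that vanishes on the set of all vertices. A \textit{submodular flow} is a vector $x$ with $l\leq x\leq u$ whose net inflow into every vertex set $S$ is at most $b(S)$. Write $x_a$ at the head of each arc $a$ and $-x_a$ at its tail. On the $2m$ ends of arcs, the bounds define a product of segments, which is a base polyhedron. The inflow conditions define a second one, whose function equals $b(S)$ on the set of all ends at $S$ and $+\infty$ on sets not of this form. So a nonempty submodular flow polytope has order $2m$.

Vertex adjacency in the matroid intersection polytope was described by Frank and Tardos \cite{Frank1988}, see also Iwata \cite{Iwata2002}. Less is known about cliques. For the assignment polytope, where both matroids are partition matroids, Huang, Li, Swartz and Sze \cite{Huang2022} constructed cliques of quadratic size. The upper bounds that follow from their work and from that of Kane, Lovett and Rao \cite{Kane2019} are exponential or larger.

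The relation between matchings and matroid intersection was studied by Fekete, Firla and Spille \cite{Fekete2003}. They showed that the number of matroids on the edge set of $K_n$ needed to describe its matchings is unbounded. In that setting no auxiliary elements are allowed. We allow auxiliary elements, repeated calls, and dynamic programming between the calls.

\section{Dynamic programming with subroutines}\label{Section:programs}

\begin{definition}
A \emph{monotone program} in the variables $w\in\mathbb{R}^d$ is a sequence of functions $F_1,\dots,F_T$, each of which is of one of two kinds:
\begin{itemize}
\item an \emph{input} $F_g(w)=a\cdot w+b$, where $a\in\mathbb{Z}^d$ and $b\in\mathbb{R}$;
\item a \emph{call}
\[
F_g(w)=\max_{x\in P_g}\sum_j x_j F_{h(g,j)}(w),
\]
where $h(g,j)<g$ for all $j$, and $P_g$ is a nonempty polytope whose vertices have nonnegative integer coordinates.
\end{itemize}
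The polytopes $P_g$ do not depend on $w$. If each $P_g$ is an intersection polytope of some order $m_g$, we speak of an \emph{intersection program} of \emph{size} $\sum_g m_g$.
\end{definition}

A vector $w$ \textit{exposes} the face of a polytope $Q\subseteq\mathbb{R}^d$ on which $q\cdot w$ is maximal. We say that a program \textit{solves} $Q$ if
\[
F_T(w)=\max_{q\in Q} q\cdot w
\]
for all $w$ in some open set $W$ such that every edge of $Q$ is exposed by a vector of $W$. One can take $W=\mathbb{R}^d$. If all vertices of $Q$ have the same sum of coordinates, as tours and perfect matchings do, one can also take $W=(0,1)^d$, since scaling $w$ and adding a constant to all its coordinates do not change the exposed face. Thus a program that works only for bounded weights and uses large penalty constants is admissible.

The sum of two values is a call to the point $(1,1)$, and their maximum is a call to the segment between $(1,0)$ and $(0,1)$. Programs with only these calls are known as pure dynamic programs, or tropical circuits. They need superpolynomial size even for the assignment problem \cite{Jerrum1982} and for spanning trees \cite{Jukna2019}, each of which is a single call in an intersection program.

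The usual reductions by gadgets also fit the model. Suppose that an affine map $x\mapsto Ax+a$ with integer coefficients sends a 0/1 polytope $P$ onto $Q$. Then
\begin{equation}\label{Equation:gadget}
\max_{q\in Q}q\cdot w=a\cdot w+\max_{x\in P}x\cdot A^{\top}w,
\end{equation}
so $Q$ is solved by one call to $P$ and one addition.

Rothvoss \cite{Rothvoss2017} proved that the perfect matching polytope has exponential extension complexity. This rules out reductions to problems that have compact linear formulations, such as network flows. It does not apply to our subroutines, since already the polytope of one matroid may have exponential extension complexity \cite{Rothvoss2013}.

\section{Vertex adjacency}

Fix submodular functions $\rho_1,\rho_2$ on $E$, and let $P=B(\rho_1)\cap B(\rho_2)$. A set $S$ is \textit{$i$-tight} at a point $x\in P$ if $x(S)=\rho_i(S)$. By submodularity, the $i$-tight sets at $x$ are closed under union and intersection. For distinct $e,f\in E$ we put
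\[
R^i_x(e,f)=
\begin{cases}
1,&\text{if every $i$-tight set at $x$ that contains $f$ also contains $e$,}\\
0,&\text{otherwise.}
\end{cases}
\]

Parts (a) and (c) of the next lemma are the familiar description of an edge by an alternating cycle. We will also need part (b). It says that each step of this cycle is recognized by two separate tests, one on $x$ and one on $y$.

\begin{lemma}\label{Lemma:adjacency}
Let $x$ and $y$ be adjacent vertices of $P$, and let
\[
U=\{e\mid x_e>y_e\},\qquad V=\{f\mid x_f<y_f\}.
\]
\begin{enumerate}
\item[(a)] All nonzero coordinates of $x-y$ have the same absolute value.
\item[(b)] For $i=1,2$, the pairs $(e,f)\in U\times V$ with $R^i_x(e,f)=R^i_y(f,e)=1$ form a bijection $\pi_i\colon U\to V$.
\item[(c)] The permutation $\pi_2^{-1}\pi_1$ of $U$ consists of one cycle of length $|U|$.
\end{enumerate}
\end{lemma}

\begin{proof}
A set is $i$-tight at the midpoint $p=(x+y)/2$ if and only if it is $i$-tight at both $x$ and $y$. Take a maximal chain of such sets,
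\begin{equation}\label{Equation:chain}
\emptyset=S_0\subset S_1\subset\dots\subset S_l=E,
\end{equation}
and call the differences $D_j=S_j\setminus S_{j-1}$ the \textit{$i$-blocks}. Every $i$-tight set $S$ at $p$ is a union of $i$-blocks, since otherwise one of the sets $S_{j-1}\cup(S\cap S_j)$ would refine the chain. Hence the linear space parallel to the smallest face of $P$ containing $p$ is
\[
\{z\in\mathbb{R}^E\mid z(D)=0\text{ for all 1-blocks and 2-blocks }D\}.
\]

Consider the bipartite multigraph whose nodes are the 1-blocks and the 2-blocks, and in which each element of $E$ joins the two blocks that contain it. The space above is the cycle space of this multigraph. Since $x$ and $y$ are adjacent, it is one-dimensional. So the multigraph has exactly one cycle, possibly of length 2, and $x-y$ takes values $\lambda$ and $-\lambda$ alternately along this cycle and vanishes elsewhere. This proves (a).

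It also follows that each block either avoids $U\cup V$ or contains exactly one element of $U$ and one element of $V$. Let $\pi_i$ send each element of $U$ to the element of $V$ in its $i$-block. Then (c) holds, and it remains to check that $\pi_i$ is described by (b).

Let $e\in U$ and $f\in V$ lie in the same block $D_j$. Suppose that a set $S$ is $i$-tight at $x$ and contains $f$ but not $e$. Then $S'=S_{j-1}\cup(S\cap S_j)$ is $i$-tight at $x$, and
\[
y(S')=x(S')+y_f-x_f>\rho_i(S'),
\]
which is impossible. So $R^i_x(e,f)=1$. Exchanging the roles of $x$ and $y$ gives $R^i_y(f,e)=1$.

Conversely, if $R^i_x(e,f)=R^i_y(f,e)=1$, then every set in the chain (\ref{Equation:chain}) contains both or neither of $e$ and $f$. Hence they lie in the same $i$-block.
\qed
\end{proof}

\section{Clique number}

We use a parity argument in the spirit of Berlekamp's oddtown theorem \cite{Berlekamp1969}. For a finite set $Y$, a function on $Y\times Y$ is called a \textit{product} if it has the form $\alpha(x)\beta(y)$ with integer-valued $\alpha$ and $\beta$. We write $[\,\cdot\,]$ for the indicator of a condition.

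\begin{lemma}\label{Lemma:parity}
If a sum of $r$ products on $Y\times Y$ is odd for all $x\neq y$ and even for all $x=y$, then $|Y|\leq r+1$.
\end{lemma}

\begin{proof}
After adding the constant 1, we obtain the identity matrix over $\mathbb{F}_2$ as a sum of $r+1$ matrices of rank at most one.
\qed
\end{proof}

\begin{theorem}\label{Theorem:intersection}
The clique number of an intersection polytope of order $m$ is at most $8m^4$. In particular, this holds for the polytope of common bases of any two matroids on $m$ elements.
\end{theorem}

\begin{proof}
A clique of a face of $P=B(\rho_1)\cap B(\rho_2)$ is a clique of $P$. So let $Y$ be a clique of $P$.

\textit{Step 1.} We show that each coordinate takes at most three values on $Y$. Suppose that $x_e<z_e<y_e$ for some $x,y,z\in Y$, and put $\lambda=z_e-x_e$ and $\lambda'=y_e-z_e$. By Lemma~\ref{Lemma:adjacency}(a), for every $f\in E$,
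\[
z_f-x_f\in\{0,\pm\lambda\},\qquad y_f-z_f\in\{0,\pm\lambda'\},\qquad y_f-x_f\in\{0,\pm(\lambda+\lambda')\}.
\]
If $\lambda\neq\lambda'$, then the pair $(z_f-x_f,\,y_f-z_f)$ can only be $(0,0)$ or $\pm(\lambda,\lambda')$. The three vertices would then be collinear, which is impossible. Hence any three values of a coordinate form an arithmetic progression, and no four distinct numbers have this property.

Consequently, the indicator
\[
[x_e>y_e]=\sum_c\,[x_e=c]\,[y_e<c]
\]
is a sum of at most two products. Here $c$ runs over the values of the coordinate $e$ on $Y$ other than the smallest one. The same is true of $[x_e<y_e]$.

\textit{Step 2.} For $x,y\in Y$, distinct $e,f\in E$ and $i=1,2$, let
\begin{equation}\label{Equation:pairing}
\Pi^i_{ef}(x,y)=[x_e>y_e]\,[x_f<y_f]\,R^i_x(e,f)\,R^i_y(f,e).
\end{equation}
By Step 1, this is a sum of at most four products. It vanishes for $x=y$. For $x\neq y$, Lemma~\ref{Lemma:adjacency}(b) shows that it equals 1 exactly when $e\in U$ and $\pi_i(e)=f$.

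\textit{Step 3.} Define
\[
\Phi(x,y)=\sum_{e\in E}[x_e>y_e]+\sum_{i=1}^2\ \sum_{e<e',\ f>f'}\Pi^i_{ef}(x,y)\,\Pi^i_{e'f'}(x,y),
\]
where the last sum is over the $6\binom m4$ quadruples of distinct elements with $e<e'$ and $f>f'$. Clearly, $\Phi(x,x)=0$. For $x\neq y$ we have
\[
\Phi(x,y)=|U|+\inv\pi_1+\inv\pi_2,
\]
where $\inv$ is the number of inversions. By Lemma~\ref{Lemma:adjacency}(c), the sign of $\pi_2^{-1}\pi_1$ is $(-1)^{|U|-1}$. So $\inv\pi_1+\inv\pi_2\equiv|U|-1\pmod 2$, and $\Phi(x,y)$ is odd.

Each term of the last sum in $\Phi$ is a sum of at most 16 products. By Lemma~\ref{Lemma:parity},
\[
|Y|\leq 1+2m+2\cdot16\cdot6\binom m4\leq 8m^4,
\]
as required.
\qed
\end{proof}

For matroids representable over the reals, which include graphic and transversal matroids, the exponent can be lowered. However, it cannot be lowered to 1.

\begin{theorem}\label{Theorem:real}
If two matroids on $m$ elements are representable over $\mathbb{R}$, then the polytope of their common bases has clique number at most $2m^2-m+3$. There are such pairs with clique number $\Omega(m^{3/2})$.
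\end{theorem}

\begin{proof}
\textit{Upper bound.} Let the $i$-th matroid be represented by a matrix $A^i$ of full row rank. For a common base $x$, let $A^i_x$ consist of the columns in $x$, in increasing order. Put $T^i_x=(A^i_x)^{-1}A^i$, with rows indexed by $x$.

Let $x$ and $y$ be adjacent. Extend $\pi_i$ by the identity on $x\cap y$ to a bijection $\hat\pi_i\colon x\to y$, and consider the square submatrix of $T^i_x$ on the columns in $y$. Its columns in $x\cap y$ are unit vectors. Each set $S_j$ of the chain (\ref{Equation:chain}) is spanned by $x\cap S_j$, so the submatrix is block triangular with respect to the $i$-blocks. Each block contains at most one column outside $x$. Hence only $\hat\pi_i$ contributes to the determinant:
\[
\frac{\det A^i_y}{\det A^i_x}=\sgn\hat\pi_i\prod_{e\in U}T^i_x(e,\pi_i(e)).
\]
By Lemma~\ref{Lemma:adjacency}(c), $\sgn\hat\pi_1\cdot\sgn\hat\pi_2=(-1)^{|U|-1}$. Put $\delta(x)=[\det A^1_x\det A^2_x<0]$. Comparing signs, we see that on any clique the function
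\[
\delta(x)+\delta(y)+\sum_{e\in E} x_e(1-y_e)+\sum_{i=1}^2\sum_{e\neq f}\Pi^i_{ef}(x,y)\,[\,e\in x,\ T^i_x(e,f)<0\,]
\]
is odd for $x\neq y$ and even for $x=y$. For 0/1 vectors, (\ref{Equation:pairing}) is a single product. So Lemma~\ref{Lemma:parity} applies with $r=2+m+2m(m-1)$.

\textit{Lower bound.} Take a bipartite graph $\Gamma$ with parts $I$ and $J$, with $m$ vertices, $\Omega(m^{3/2})$ edges and no 4-cycle. The incidence graph of a projective plane, padded with isolated vertices, will do. Let the bases of the first matroid be all sets $I-e+f$ with $e\in I$ and $f\in J$. This is a direct sum of two uniform matroids. Represent the second matroid by the identity matrix on $I$ followed by the $I\times J$ adjacency matrix of $\Gamma$.

The common bases are the sets $I-e+f$ for which $ef$ is an edge of $\Gamma$. For two of them, $x$ and $y$, the common bases $z$ with $x\cap y\subseteq z\subseteq x\cup y$ are the vertices of a face. There are at most three of them, since $\Gamma$ has no 4-cycle. So this face is a simplex, and $x$ and $y$ are adjacent.
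\qed
\end{proof}

\section{Clique number and subroutines}

The upper bound in \cite{Nikolaev2022} rests on an exchange. Two adjacent tours that share a suitable fragment cannot differ on both sides of it, because the two sides could be recombined. We extend this exchange to all monotone programs, and we replace the subsequent counting by Tverberg's proof \cite{Tverberg1982} of the Graham--Pollak theorem \cite{Graham1971}. For programs that use only sums and maxima, the result is close to Bondarenko's bound and to the bounds of Schnorr \cite{Schnorr1976} and Jukna \cite{Jukna2016} for monotone and tropical circuits.

\begin{theorem}\label{Theorem:program}
If a monotone program with calls to polytopes $P_g$ solves a 0/1 polytope $Q$, then
\begin{equation}\label{Equation:subadditive}
\omega(Q)-1\leq\sum_g\bigl(\omega(P_g)-1\bigr).
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1.} A \textit{policy} $\sigma$ chooses a vertex $\sigma_g$ of $P_g$ for every call $g$. It determines nonnegative integer \textit{multiplicities} by
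\[
\mu_T=1,\qquad \mu_h=\sum_{(g,j)\colon h(g,j)=h}\mu_g\sigma_{g,j}\quad(h<T).
\]
The policy \textit{uses} a call $g$ if $\mu_g>0$. Note that $\mu_h$ depends only on the choices at the used calls $g>h$. Two policies are \textit{equivalent} if they use the same calls and make the same choices there. They \textit{conflict} at $g$ if both use $g$ and their choices at $g$ differ. By downward induction on the index, two policies without a conflict have the same multiplicities and are equivalent.

The \textit{value} of $\sigma$ is the affine function
\[
\ell_\sigma(w)=\sum_{\text{inputs }h}\mu_hF_h(w)=a_\sigma\cdot w+b_\sigma,\qquad a_\sigma\in\mathbb{Z}^d.
\]
To break ties, we fix real numbers $\theta_{g,j}$ that are linearly independent over $\mathbb{Q}$ and put
\[
\theta(\sigma)=\sum_{g,j}\theta_{g,j}\,\mu_g\sigma_{g,j}.
\]
This number determines all the integers $\mu_g\sigma_{g,j}$. Hence it determines the multiplicities, and then the choices at the used calls. So two policies have the same $\theta$ if and only if they are equivalent.

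\textit{Step 2.} For $\varepsilon\geq0$, perturb the program by keeping the inputs and setting, for each call,
\[
F^\varepsilon_g(w)=\max_{x\in P_g}c_g\cdot x,\qquad c_{g,j}=F^\varepsilon_{h(g,j)}(w)+\varepsilon\theta_{g,j}.
\]
The definition of the multiplicities gives
\[
\sum_{\text{calls }g}\mu_g\,c_g\cdot\sigma_g=\sum_{h<T}\mu_hF^\varepsilon_h(w)+\varepsilon\theta(\sigma),
\]
and therefore
\[
F^\varepsilon_T(w)-\ell_\sigma(w)-\varepsilon\theta(\sigma)=\sum_{\text{calls }g}\mu_g\bigl(F^\varepsilon_g(w)-c_g\cdot\sigma_g\bigr).
\]
All terms on the right are nonnegative. Let $O_g$ be the vertex set of the face of $P_g$ exposed by $c_g$. We conclude that
\begin{equation}\label{Equation:policies}
F^\varepsilon_T(w)=\max_\sigma\bigl(\ell_\sigma(w)+\varepsilon\theta(\sigma)\bigr),
\end{equation}
and that $\sigma$ attains this maximum if and only if $\sigma_g\in O_g$ for every call $g$ that it uses.

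\textit{Step 3.} Let $Y$ be a maximum clique of $Q$. We may assume that $|Y|\geq2$. For $u\in Y$, let $\Sigma_u$ be the set of policies whose value is the function $u\cdot w$.

Take distinct $u,v\in Y$ and a vector $w_0\in W$ that exposes the edge $[u,v]$. Near $w_0$ we have $F_T(w)=\max(u\cdot w,v\cdot w)$. If $\sigma$ attains the maximum in (\ref{Equation:policies}) for $\varepsilon=0$ and $w=w_0$, then $\ell_\sigma\leq F_T$ with equality at $w_0$, so $a_\sigma\in[u,v]$. The only integer points of this segment are its ends, and equality at $w_0$ gives $b_\sigma=0$. Thus the optimal policies at $w_0$ are exactly those in $\Sigma_u\cup\Sigma_v$. Both sets are nonempty, since $F_T$ is the maximum of the values of these policies near $w_0$.

For each $u\in Y$ we now fix a policy $\sigma^u\in\Sigma_u$ with the largest $\theta$. This choice does not depend on $v$.

\textit{Step 4.} We claim that for distinct $u,v\in Y$ the policies $\sigma^u$ and $\sigma^v$ conflict at exactly one call $g$, and that $\sigma^u_g$ and $\sigma^v_g$ are adjacent in $P_g$.

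Choose $\eta\in\mathbb{R}^d$ with
\[
u\cdot\eta+\theta(\sigma^u)=v\cdot\eta+\theta(\sigma^v),
\]
and consider (\ref{Equation:policies}) at $w=w_0+\varepsilon\eta$. The maximized quantity is
\[
\ell_\sigma(w_0)+\varepsilon\bigl(a_\sigma\cdot\eta+\theta(\sigma)\bigr).
\]
There are finitely many policies. So, for a small $\varepsilon>0$, the optimal ones are exactly those equivalent to $\sigma^u$ or to $\sigma^v$. Fix such an $\varepsilon$ and the corresponding sets $O_g$.

Let $\sigma^u$ use the call $g$, and let $x\in O_g$. Define a policy $\sigma[g,x]$ that chooses $x$ at $g$, agrees with $\sigma^u$ at the other calls used by $\sigma^u$, and chooses any element of $O_h$ at each remaining call $h$. By Step 2, it is optimal. Its multiplicities at all indices $h\geq g$ are the same as those of $\sigma^u$.

Since $u\neq v$, the policies $\sigma^u$ and $\sigma^v$ have a conflict. Let $g$ be the conflict with the smallest index. Both $\sigma^u_g$ and $\sigma^v_g$ lie in $O_g$. If there were another conflict $g'>g$, then the optimal policy $\sigma[g,\sigma^v_g]$ would conflict with $\sigma^u$ at $g$ and with $\sigma^v$ at $g'$. If $O_g$ contained a third vertex $x$, then $\sigma[g,x]$ would conflict with both of them at $g$. Neither is possible. So $g$ is the only conflict, and $O_g=\{\sigma^u_g,\sigma^v_g\}$ is the vertex set of an edge. The claim is proved.

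\textit{Step 5.} For each call $g$, take the vertices $u\in Y$ for which $\sigma^u$ uses $g$, and divide them into classes $Y_{g,1},\dots,Y_{g,k_g}$ according to the choice $\sigma^u_g$. By Step 4, these choices form a clique of $P_g$, so $k_g\leq\omega(P_g)$. Also by Step 4, any two vertices of $Y$ lie in two different classes for exactly one $g$. Hence, for every $\xi\in\mathbb{R}^Y$,
\begin{equation}\label{Equation:squares}
\xi(Y)^2=\sum_{u\in Y}\xi_u^2+2\sum_g\sum_{i<j}\xi(Y_{g,i})\,\xi(Y_{g,j}).
\end{equation}
Suppose that (\ref{Equation:subadditive}) fails. Then the equations $\xi(Y)=0$ and $\xi(Y_{g,i})=0$, for all $g$ and all $i<k_g$, are fewer than $|Y|$ in number. So they have a nonzero solution, and it contradicts (\ref{Equation:squares}).
\qed
\end{proof}

An addition contributes 0 to the right-hand side of (\ref{Equation:subadditive}), and a maximum of two values contributes 1. The recursions for pyramidal tours, with or without step-backs \cite{Enomoto1998}, consist of $O(n^2)$ additions and minima. After a change of sign we recover the quadratic upper bounds of \cite{Bondarenko2018,Nikolaev2022} without any description of adjacent tours. In general, Theorems~\ref{Theorem:intersection} and~\ref{Theorem:program} give the following bound.

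\begin{corollary}\label{Corollary:size}
If an intersection program of size $s\geq1$ solves a 0/1 polytope $Q$, then $\omega(Q)\leq8s^4$.
\end{corollary}

\begin{proof}
We have $\omega(Q)\leq1+\sum_g(8m_g^4-1)\leq8s^4$.
\qed
\end{proof}

\section{Perfect matching polytope}

For even $n$, let $\PM(n)$ be the convex hull of the characteristic vectors of all perfect matchings in $K_n$. Two perfect matchings are adjacent in $\PM(n)$ if and only if their symmetric difference is a single cycle \cite{Chvatal1975}.

The proof of Theorem~\ref{Theorem:intersection} treats an alternating cycle as a permutation, which requires a direction on the cycle. In a non-bipartite graph there is no preferred direction. The next construction takes advantage of this.

\begin{lemma}\label{Lemma:rings}
For every $k\geq2$ there is a cubic graph $H$ with $2k(k-1)$ vertices and with cycles $L_1,\dots,L_k$ such that, for every nonempty $Z\subseteq\{1,\dots,k\}$, the symmetric difference $C_Z$ of the cycles $L_i$, $i\in Z$, is a single cycle.
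\end{lemma}

\begin{proof}
Start with disjoint directed cycles $L_1,\dots,L_k$ of length $4(k-1)$, and mark every second edge. Name the marked edges of $L_j$, in their order along the cycle,
\[
\alpha_{1j},\dots,\alpha_{j-1,j},\quad \beta_{1j},\dots,\beta_{j-1,j},\quad \alpha'_{j,j+1},\beta'_{j,j+1},\ \dots,\ \alpha'_{jk},\beta'_{jk}.
\]
For all $i<j$, glue $\alpha_{ij}$ to $\alpha'_{ij}$ preserving the direction, and glue $\beta_{ij}$ to $\beta'_{ij}$ reversing the direction. Forgetting the directions, we obtain a cubic graph $H$ with $2k(k-1)$ vertices. Each vertex and each marked edge lies on exactly two of the cycles, and each unmarked edge lies on one. For example, $k=2$ gives $H=K_4$.

We use induction on $|Z|$. The case $|Z|=1$ is clear. Let $Z=\{i_1<\dots<i_t<j\}$ with $t\geq1$, and let $C=C_{Z\setminus\{j\}}$, which is a single cycle. For $s=1,\dots,t$, write
\[
\alpha_{i_sj}=(p_s,a_s),\qquad\beta_{i_sj}=(q_s,b_s)
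\]
in the direction of $L_j$. By the gluing rule, $p_sa_sb_sq_s$ is a path in $L_{i_s}$. Its edges lie on no other cycle with index in $Z\setminus\{j\}$, so it is a path in $C$. The cycle $L_j$ meets $C$ only in the $2t$ edges $p_sa_s$ and $q_sb_s$ and their ends. The rest of $L_j$ consists of the arcs
\[
a_s\cdots p_{s+1},\quad b_s\cdots q_{s+1}\quad(1\leq s<t),\qquad a_t\cdots q_1,\quad b_t\cdots p_1.
\]
These arcs and the edges $a_sb_s$ form $t$ disjoint paths (see Fig.~\ref{Fig:rings}):
\[
p_{s+1}\cdots a_s\,b_s\cdots q_{s+1}\quad(1\leq s<t),\qquad p_1\cdots b_t\,a_t\cdots q_1.
\]
So $C_Z$ arises from $C$ when each subpath $p_sa_sb_sq_s$ is replaced by the new path with the same ends. The inner vertices of the new paths avoid the remaining part of $C$. Hence $C_Z$ is a single cycle.
\qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.0]
\begin{scope}[every node/.style={circle,thick,draw,inner sep=0pt,minimum size=0.55cm}]
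\node (p1) at (0,1) {$p_1$};
\node (a1) at (1.3,1) {$a_1$};
\node (q1) at (0,0) {$q_1$};
\node (b1) at (1.3,0) {$b_1$};
\node (p2) at (3.6,1) {$p_2$};
\node (a2) at (4.9,1) {$a_2$};
\node (q2) at (3.6,0) {$q_2$};
\node (b2) at (4.9,0) {$b_2$};
\end{scope}
\draw[thick,dotted] (p1)--(a1) (q1)--(b1) (p2)--(a2) (q2)--(b2);
\draw[thick] (a1)--(b1) (a2)--(b2) (a1)--(p2) (b1)--(q2);
\draw[thick,rounded corners] (a2)--(6.3,0)--(6.3,-1.1)--(-1.1,-1.1)--(-1.1,0)--(q1);
\draw[thick,rounded corners] (b2)--(6.3,1)--(6.3,2.1)--(-1.1,2.1)--(-1.1,1)--(p1);
\draw[thick,dashed] (p1)--(0,1.85) (p2)--(3.6,1.85) (q1)--(0,-0.85) (q2)--(3.6,-0.85);
\end{tikzpicture}
\caption{The induction step for $t=2$. The dotted edges cancel, and the dashed edges lead to the remaining part of $C$}
\label{Fig:rings}
\end{figure}

\begin{theorem}\label{Theorem:matching}
Let $n\geq24$ be even, and let $k=\lfloor\sqrt{n/6}\rfloor$. Every intersection program that computes the maximum weight of a perfect matching in $K_n$, for all edge weights in the interval $(0,1)$, has size at least $2^{(k-3)/4}$.
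\end{theorem}

\begin{proof}
Following Fisher \cite{Fisher1966}, replace each vertex of the graph $H$ from Lemma~\ref{Lemma:rings} by a triangle, with one edge of $H$ attached to each corner. The resulting simple graph has $6k(k-1)\leq n$ vertices, and we regard it as a subgraph of $K_n$. Fix a perfect matching on the other vertices of $K_n$.

Put $C_\emptyset=\emptyset$. For every $Z\subseteq\{1,\dots,k\}$ we extend the fixed matching to a perfect matching $M_Z$ of $K_n$. We take all edges of $H$ outside $C_Z$. At each vertex of $C_Z$ this leaves two corners uncovered, and we take the side of the triangle that joins them.

Let $Z\neq Z'$. The edges of $H$ in $M_Z\triangle M_{Z'}$ are those of the cycle $C_{Z\triangle Z'}$. At a vertex outside this cycle, the two matchings agree on the triangle. At a vertex of the cycle, they differ on the triangle in a path of length 1 or 2 between the two corners where the cycle is attached. So $M_Z\triangle M_{Z'}$ is a single cycle, and
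\begin{equation}\label{Equation:matching}
\omega(\PM(n))\geq2^k.
\end{equation}
A program as in the statement solves $\PM(n)$. By Corollary~\ref{Corollary:size}, its size $s$ satisfies $8s^4\geq2^k$.
\qed
\end{proof}

\begin{corollary}\label{Corollary:gadget}
Let $n$ and $k$ be as in Theorem~\ref{Theorem:matching}. If an affine map with integer coefficients sends a face of the polytope of common bases of two matroids on $m$ elements onto $\PM(n)$, then $m\geq2^{(k-3)/4}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{Theorem:program} to the program (\ref{Equation:gadget}). With (\ref{Equation:matching}) and Theorem~\ref{Theorem:intersection}, it gives $2^k\leq8m^4$.
\qed
\end{proof}

\section{Conclusion}

Table~\ref{Table:Results} lists the bounds discussed above.

\begin{table}[h]
\centering
\caption{Clique numbers of 1-skeletons}
\label{Table:Results}
\renewcommand{\arraystretch}{1.3}
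\begin{tabular}{l|c}
Polytope & Clique number\\ \hline
Pyramidal tours, with or without step-backs \cite{Bondarenko2018,Nikolaev2022} & $\Theta(n^2)$\\ \hline
Two real-representable matroids on $m$ elements & ~$O(m^2)$, can be $\Omega(m^{3/2})$\\ \hline
Any two matroids or base polyhedra on $m$ elements & $\leq8m^4$\\ \hline
0/1 polytope solved by an intersection program of size $s$~ & $\leq8s^4$\\ \hline
Perfect matchings of $K_n$ & $2^{\Omega(\sqrt n)}$
\end{tabular}
\end{table}

The clique number is polynomial for every 0/1 problem that is solved by an intersection program of polynomial size. This applies, in particular, to every class of tours on which the traveling salesperson problem is solved in this way. Conversely, each known superpolynomial bound on the clique number of a 0/1 polytope, starting with that of the traveling salesperson polytope \cite{Bondarenko1983}, is now a lower bound for such programs. By Theorem~\ref{Theorem:program}, these conclusions remain true if we admit any further subroutines with polynomial clique numbers.

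Weighted matching is solvable in polynomial time \cite{Edmonds1965}, but not by such programs. The blossom algorithm subtracts computed values and branches on the results, and the model allows neither.

Two questions remain. The first is the true exponent for matroid intersection, which lies between $3/2$ and $4$. The second is whether Corollary~\ref{Corollary:gadget} holds for affine maps with fractional coefficients. Our proof does not cover them, since Step 3 in Theorem~\ref{Theorem:program} needs that no solution of a subroutine is mapped to the interior of an edge.

\end{document}
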